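\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A characterization of the equilateral triangle\\ by its $L^p$-optimal lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A line is $L^p$-optimal for a finite weighted set in the plane if it minimizes the weighted sum of the $p$-th powers of its distances to the points. P\"uttmann found that the vertices of an equilateral triangle have an $L^{4/3}$-optimal line in every direction. We prove that this example is unique. If $p>1$ is not an even integer and a non-collinear finite set has an optimal line in every direction, then $p=4/3$, the set consists of the vertices of an equilateral triangle, and the weights are equal. For such $p$ there is no analogous example for hyperplanes in higher dimensions.

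For $1<p\leq 3$, $p\ne 2$, the same conclusion follows from the existence of infinitely many optimal lines, or merely of infinitely many critical lines. For $p>3$ the number of critical lines is finite unless $p$ belongs to an explicit discrete set.
\end{abstract}

\section{Introduction}
Let $P=\{p_1,\ldots,p_m\}\subset\R^2$ consist of distinct points which are not collinear, and let $w_1,\ldots,w_m$ be positive weights. How well a line $g=\{q:\langle n,q\rangle=c\}$ with $n\in S^1$ fits $P$ is measured by
$$f(c,n):=\sum_{j=1}^m w_j\,|\langle n,p_j\rangle-c|^p .$$
Throughout, $1<p<\infty$. The line is called {\it optimal} if $(c,n)$ is a global minimum of $f$ on $\R\times S^1$, and {\it critical} if $(c,n)$ is a critical point. Optimal lines and locally optimal lines are critical.

\subsection{Motivation}
The fit says nothing about the direction of $P$ if there is an optimal line in every direction. For even integers $p$ this happens for a simple reason. If $P$ is a regular $m$-gon with $m>p$ and equal weights, centered at $0$, then $f(c,(\cos\theta,\sin\theta))$ is a trigonometric polynomial of degree at most $p$ with period $2\pi/m$. Hence it does not depend on $\theta$.

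P\"uttmann \cite{P1} determined the optimal lines of the equilateral triangle for all $p$ and met the same degeneracy at $p=4/3$. It can be checked as follows. Let $\theta_j=2\pi j/3$, $p_j=(\cos\theta_j,\sin\theta_j)$, $w_j=1$, $n=(\cos\theta,\sin\theta)$ and $c=-\frac13\cos3\theta$. Then
\begin{equation}\label{eq:triangle}
\langle n,p_j\rangle-c=\tfrac43\cos^3(\theta-\theta_j),\quad
\sum_{j=1}^3\cos(\theta-\theta_j)=0,\quad
\sum_{j=1}^3\cos^4(\theta-\theta_j)=\tfrac98 .
\end{equation}
By the second identity, $c$ minimizes the convex function $f(\cdot,n)$. By the third, the minimum does not depend on $n$.

\subsection{Formulation of the problem}
We ask which other point sets behave like the triangle. The number of points, their positions, their weights and the exponent are all free. We show that there is no other set with an optimal line in every direction unless $p\in2\N$ (Theorem \ref{thm:all}). For $p\leq3$, $p\ne2$, every other set has only finitely many critical lines (Theorem \ref{thm:small}). For $p>3$ we prove finiteness outside a discrete set of exponents (Theorem \ref{thm:large}).

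\subsection{Sketch of the solution}
In section \ref{sec:prop} we show that infinitely many critical lines give rise to an analytic family, which can be followed until it hits a point $p_1\in P$. In section \ref{sec:red} local arguments exclude such families for $3/2\leq p\leq3$, $p\ne 2$, and give the results for $p>3$.

The main step is the case $p<3/2$, treated in section \ref{sec:main}. Let $g$ be the line of the family through $p_1$. We continue the family to complex lines whose intersection with $g$ is real, and move this intersection from $p_1$ to infinity. Since the weights are positive, nothing obstructs the motion. The limit at infinity shows that $p=4/3$ and that $p_1$ carries exactly one third of the total weight. The same then holds for every point, so $m=3$.

\subsection{Known results}
For $p\in2\N$ the set of normal vectors of optimal lines is finite or equal to $S^1$ \cite[section 5.2]{P2}. The equilateral triangle with equal weights has exactly three optimal lines for $p\ne4/3,2$ \cite{P1}. The corresponding problem for a regular simplex is dual to the comparison of the $\ell_q$-norm, $1/p+1/q=1$, with the euclidean norm on vectors with sum zero. The sharp constants were conjectured by Holevo and Utkin \cite{HU}, who treated three coordinates, and established by Zhang \cite{Z}. The degeneracy for three coordinates and $q=4$ noted in \cite{HU} is the dual form of (\ref{eq:triangle}). These results concern prescribed point sets.

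If only lines through a fixed point are admitted, then a set with an optimal line in every direction amounts to an isometric embedding $\ell_2^2\to\ell_p^m$. Lyubich \cite{Ly} showed that this forces $p\in2\N$. See \cite{DJP} and \cite{Lo} for embeddings into $\ell_p$. Admitting all lines replaces $\ell_p^m$ by a quotient, for which Lyubich's conclusion fails by (\ref{eq:triangle}). Theorem \ref{thm:all} shows that this is the only failure.

Corollary \ref{cor:large} below adapts the familiar obstruction to such embeddings, namely that $|t|^p$ is not analytic at $0$. The description of an imaginary line by its real point, used in section \ref{sec:main}, is a classical device of von Staudt and Klein.

We use the following theorem of Wilkie \cite{W}, which builds on work of Khovanskii. Every subset of $\R$ defined by a first-order formula in $+,\cdot,<,\exp$ and real constants is a finite union of points and intervals. In particular, a subset of $S^1$ defined by such a formula is finite or contains an arc.

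\section{Properties of critical lines}\label{sec:prop}
Set $a:=p-1$ and $[u]^a:=\sgn(u)|u|^a$. We allow all $n\in\R^2\setminus\{0\}$ in the definition of $f$. The function $f(\cdot,n)$ is strictly convex and has a unique minimum point $c(n)$. We call the line $\langle n,q\rangle=c(n)$ {\it balanced} and put
$$F(n):=f(c(n),n)>0,\qquad u_j(n):=\langle n,p_j\rangle-c(n).$$
The function $c$ is continuous by uniqueness. Moreover, $c(sn)=sc(n)$ and $F(sn)=|s|^pF(n)$ for $s\ne0$.

\begin{lemma}\label{lem:basic}
The function $F$ is continuously differentiable, and
\begin{equation}\label{eq:grad}
\sum_j w_j[u_j]^a=0,\qquad \nabla F=p\sum_j w_j[u_j]^a p_j .
\end{equation}
The functions $c$ and $F$ are analytic at every $n$ whose balanced line avoids $P$. Every point of $P$ lies on a balanced line.
\end{lemma}
\begin{proof}
The first equation is $\partial_cf=0$. The second follows from
$$f(c(n'),n')-f(c(n'),n)\leq F(n')-F(n)\leq f(c(n),n')-f(c(n),n),$$
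since $f$ is continuously differentiable. Near a line avoiding $P$ the function $f$ is analytic with $\partial_c^2f>0$, so the implicit function theorem applies. Finally, $u_j$ is odd and continuous on $S^1$ and therefore has a zero.
\end{proof}

Thus the critical lines are the balanced lines belonging to critical points of $F|_{S^1}$. There is an optimal line in every direction if and only if $F|_{S^1}$ is constant.

\begin{lemma}\label{lem:pencil}
Let $p\notin2\N$. If $F$ is constant on an arc of $S^1$, then only finitely many balanced lines with normal vector in this arc meet $P$.
\end{lemma}
\begin{proof}
Otherwise Wilkie's theorem gives a subarc whose balanced lines all contain the same point, say $p_1=0$. Choose orthonormal coordinates $p_j=(\xi_j,\eta_j)$ such that $(0,1)$ is an inner point of the subarc and $\eta_j\ne0$ for $j\geq2$. Then for some $\lambda>0$ and all small real $t$
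$$\sum_{j\geq2}w_j|\eta_j|^p(1+t\xi_j/\eta_j)^p=\lambda(1+t^2)^{p/2}.$$
The left side is holomorphic near $0$ and on $\HH:=\{t\in\C:\im t>0\}$. The identity persists for $t=is$ with $0<s<1$. So $p/2$ is the order of a zero of a holomorphic function at $i$, which contradicts $p\notin 2\N$.
\end{proof}

An open arc of $S^1$ is called {\it flat} if $F$ is constant on it and its balanced lines avoid $P$. A {\it limit line} is a balanced line which meets $P$ and whose normal vector is an endpoint of a flat arc.

\begin{cor}\label{cor:limit}
Let $p\notin2\N$ and suppose that there are infinitely many critical lines.
\begin{itemize}
\item[(i)] If $F$ is analytic at the normal vector of every limit line, then $F|_{S^1}$ is constant.
\item[(ii)] If $F|_{S^1}$ is constant, then every point of $P$ lies on a limit line.
\item[(iii)] There exist a flat arc and a limit line.
\end{itemize}
\end{cor}
\begin{proof}
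By Wilkie's theorem the critical set of $F|_{S^1}$ contains an arc, and $F$ is constant there. If $F|_{S^1}$ is not constant, consider an endpoint of a maximal arc on which it is constant. There $F$ cannot be analytic. By Lemma \ref{lem:basic} the balanced line at this endpoint meets $P$, and by Lemma \ref{lem:pencil} it is a limit line. This proves (i). Assertion (ii) follows from Lemmas \ref{lem:basic} and \ref{lem:pencil}. So there is a limit line whether or not $F|_{S^1}$ is constant, which gives (iii).
\end{proof}

Let $g$ be a balanced line whose normal vector lies in the closure of a flat arc. We use orthonormal coordinates $(\xi,\eta)$ with $g=\{\eta=0\}$ and write $p_j=(\xi_j,\eta_j)$. We abbreviate $c((t,1))$ and $F((t,1))$ by $c(t)$ and $F(t)$, so that $c(0)=0$ and $u_j=\eta_j+t\xi_j-c(t)$. After a reflection, the direction of $(t,1)$ belongs to the flat arc for small $t>0$. On the cone over the arc we have $F(n)=\lambda|n|^p$ with $\lambda>0$. Hence, for small $t\geq0$,
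\begin{equation}\label{eq:flat}
F(t)=\lambda(1+t^2)^{p/2},\qquad
\sum_j w_j[u_j]^a(\xi_j,\eta_j)=\lambda(1+t^2)^{(a-1)/2}\,(t,1).
\end{equation}
The numbers $\mu_j:=w_j|\eta_j|^p/\lambda$ have sum $1$. For $\eta_j\ne0$ set $X_j:=\xi_j/\eta_j$ and $Y_j:=1/\eta_j$. We denote the mean with respect to the weights $\mu_j$ by $E$.

\section{Reduction}\label{sec:red}
\subsection{Absence of flat arcs for $3/2\leq p\leq3$}
\begin{lemma}\label{lem:gap}
If $3/2\leq p\leq3$ and $p\ne2$, then there is no flat arc.
\end{lemma}
\begin{proof}
Let $g$ belong to an inner point of a flat arc. Then all $\eta_j\ne0$, and equations (\ref{eq:grad}) and (\ref{eq:flat}) at $t=0$ give $E[X]=E[Y]=0$. Moving the origin along $g$ adds a multiple of $Y$ to $X$, so we may assume $E[XY]=0$. Near $t=0$ we have
$$E[Y(1+tX-c(t)Y)^{p-1}]=0,\qquad E[(1+tX-c(t)Y)^p]=(1+t^2)^{p/2}.$$
The first identity yields $c(t)=\gamma t^2+O(t^3)$ with $2\gamma E[Y^2]=(p-2)E[X^2Y]$. The coefficients of $t^4$ in the second identity give
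$$\binom p2\gamma^2E[Y^2]-3\binom p3\gamma E[X^2Y]+\binom p4E[X^4]=\frac{p(p-2)}8 .$$
We insert $\gamma$, set $D:=E[X^2Y]^2/E[Y^2]$ and divide by $p(p-1)(p-2)/24$:
$$(p-3)E[X^4]-3(p-2)D=\frac3{p-1}.$$
By the Cauchy--Schwarz inequality $E[X^4]\geq D\geq0$. So the left side is at most $(3-2p)D\leq0$, a contradiction.
\end{proof}

\subsection{Limit lines for $p>2$}
For a limit line $g$ let $J_0:=\{j:\eta_j=0\}$ and
$$f_1(c,t):=\sum_{j\notin J_0}w_j|\eta_j+t\xi_j-c|^p .$$
Near $(0,0)$ this function is analytic with $\partial_c^2f_1>0$, and $\partial_cf_1(0,0)=0$. Therefore the minimum point $c_1(t)$ and the minimum $F_1(t)$ of $f_1(\cdot,t)$ are analytic at $0$, and $c_1(0)=0$. Implicit differentiation and (\ref{eq:grad}) give
\begin{equation}\label{eq:convex}
(c_1'(0),0)=\frac{\sum_{j\notin J_0}w_j|\eta_j|^{p-2}p_j}{\sum_{j\notin J_0}w_j|\eta_j|^{p-2}} .
\end{equation}
Let $\nu\geq1$ be the smallest order of vanishing at $0$ among the functions $t\xi_j-c_1(t)$ with $j\in J_0$.

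\begin{lemma}\label{lem:order}
If $p>2$, then $\nu<\infty$, and there is $C>0$ such that
$$F(t)-F_1(t)=(C+o(1))|t|^{\nu p}\quad\text{as $t\to0$ from either side.}$$
\end{lemma}
\begin{proof}
Set $K:=\sum_{j\in J_0}w_j|t\xi_j-c_1(t)|^p$ and $\delta:=c(t)-c_1(t)$. For some $\kappa>0$ and all small $t$,
$$\kappa\delta^2+\sum_{j\in J_0}w_j|t\xi_j-c_1(t)-\delta|^p\leq F(t)-F_1(t)\leq K .$$
If $K\equiv0$, then $\delta\equiv0$ and all balanced lines near $g$ meet $P$. This is impossible for a limit line. So $\nu<\infty$ and $K=(C+o(1))|t|^{\nu p}$. Since $p>2$, we have $\delta=O(K^{1/2})=o(|t|^\nu)$. Hence the sum on the left is $(C+o(1))|t|^{\nu p}$ as well.
\end{proof}

\begin{cor}\label{cor:large}
If $p>2$ and $p\notin2\N$, then $F|_{S^1}$ is not constant.
\end{cor}
\begin{proof}
Otherwise there is a limit line through a vertex $p_1$ of the convex hull of $P$. By (\ref{eq:convex}) we have $c_1'(0)\ne\xi_1$, so $\nu=1$. Then the analytic function $F-F_1$ equals $(C+o(1))|t|^p$ on both sides of $0$. This forces $p\in2\N$.
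\end{proof}

\begin{cor}\label{cor:fraction}
Let $p>2$ and $p\notin\N$. If there are infinitely many critical lines, then $p=r/s$ with coprime $r,s\in\N$, where $r$ is odd and $2s<p+3$.
\end{cor}
\begin{proof}
Consider any limit line. By Lemma \ref{lem:order} and (\ref{eq:flat}), the analytic function $\lambda(1+t^2)^{p/2}-F_1(t)$ vanishes to the order $\nu p$. Hence $p=r/s$ is rational, $s$ divides $\nu$, and $\nu\geq2$. So $\xi_j=c_1'(0)$ for all $j\in J_0$, and $J_0$ has a single element, say $1$. We move the origin to $p_1$. Then $c_1$ vanishes to the order $\nu$, and
$$f_1(0,t)=F_1(t)+O(t^{2\nu})=\lambda(1+t^2)^{p/2}+O(t^{2\nu}).$$
Comparing coefficients we obtain
$$0\leq E[X^{2k}]=\binom{p/2}k\Big/\binom p{2k}=\prod_{l=1}^k\frac{2l-1}{p-2l+1}\quad\text{for }1\leq k\leq\nu-1.$$
All factors must be positive. Thus $p>2\nu-3\geq2s-3$.

Suppose that $r$ is even. Then $\nu p$ and $\nu(p-2)$ are positive even integers, so $|c_1|^p$ and $|c_1|^{p-2}$ are analytic at $0$ and vanish there. Write $\partial_cf_1=(c-c_1(t))B(c,t)$, where $B$ is analytic and $B(0,0)>0$. The equation
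$$(v-1)B(c_1v,t)+pw_1|c_1|^{p-2}v^{p-1}=0$$
has an analytic solution $v(t)$ with $v(0)=1$. Multiplying it by $c_1$ shows that $c(t)=c_1(t)v(t)$. Hence $F=f_1(c_1v,t)+w_1|c_1|^pv^p$ is analytic at $0$. As the limit line was arbitrary, $F|_{S^1}$ is constant by Corollary \ref{cor:limit}. This contradicts Corollary \ref{cor:large}.
\end{proof}

\section{Limit lines for $p<3/2$}\label{sec:main}
In this section $0<a<1/2$, and $g=\{\eta=0\}$ is a limit line.

\subsection{Equations near a limit line}
\begin{lemma}
The line $g$ contains exactly one point of $P$.
\end{lemma}
\begin{proof}
The function $f_1$ is convex, and its gradient at $(0,0)$ vanishes by (\ref{eq:grad}) and (\ref{eq:flat}). So $f_1\geq\lambda$. Two distinct points on $g$ would contribute at least $C|t|^p$ to $f(c,(t,1))$, with $C>0$ independent of $c$. But $F(t)=\lambda+O(t^2)$ for small $t>0$, and $p<2$.
\end{proof}

We call this point $p_1$ and take it as the origin. From now on all sums run over $j\geq2$. The function $u:=u_1=-c(t)$ has no zero for small $t>0$. Replacing $(\xi,\eta)$ by $(-\xi,-\eta)$ if necessary, we assume that it is positive there. Set
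$$Z_j:=1+\frac{t\xi_j+u}{\eta_j},\qquad G:=\sum\mu_jZ_j^a .$$
For small $t>0$ equations (\ref{eq:grad}) and (\ref{eq:flat}) become
\begin{align}
w_1u^a+\sum w_j[\eta_j]^aZ_j^a&=0,\label{eq:A}\\
(1+t^2)\,G^{2/(1-a)}&=1,\label{eq:B}\\
\sum\mu_jX_jZ_j^a&=tG.\label{eq:C}
\end{align}

\begin{lemma}\label{lem:germ}
There are an integer $l\geq1$ and a function $V$, holomorphic near $(0,0)\in\C^2$ with $V(0,0)>0$, such that for small $t>0$
$$u=t^NV(t,t^{N-l}),\qquad\text{where } N:=l/a>2 .$$
If $p=4/3$, then $F$ is analytic at $t=0$.
\end{lemma}
\begin{proof}
Denote the sum in (\ref{eq:A}) by $h(t,u)$. It is holomorphic near $(0,0)$ and vanishes at this point. Write $h(t,u)=h(t,0)+uh_1(t,u)$. Since $u=o(u^a)$, equation (\ref{eq:A}) gives $h(t,0)=-(1+o(1))w_1u^a$ as $t\downarrow0$. Hence $h(t,0)=-t^lh_0(t)$ with $l\geq1$ and $h_0(0)>0$, and $v:=u/t^N$ tends to $v_0:=(h_0(0)/w_1)^{1/a}$. With $\tau:=t^{N-l}$, equation (\ref{eq:A}) divided by $t^l$ reads
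$$w_1v^a-h_0(t)+\tau v\,h_1(t,t^l\tau v)=0 .$$
The implicit function theorem at $(t,\tau,v)=(0,0,v_0)$ provides $V$.

For $a=1/3$ write $u=y^3$ with $y\in\R$, for $t$ of either sign. The first equation in (\ref{eq:grad}) is $w_1y+h(t,y^3)=0$. So $y$ is analytic in $t$, and so is $F=w_1y^4+f_1(-y^3,t)$.
\end{proof}

\subsection{Complex solutions}
The line $\eta+t\xi+u=0$ meets $g$ in the point $(x,0)$ with $u=-xt$. We now let $x$ be positive and $t$ be complex. For $(x,t)\in(0,\infty)\times\HH$ each number
$$Z_j=1+t(\xi_j-x)/\eta_j$$
is non-real or equal to $1$. We use the principal branch of all powers. Then $|\arg Z_j^a|<\pi a<\pi/2$, and therefore
\begin{equation}\label{eq:sector}
|\arg G|<\pi a,\qquad |G|\geq\cos(\pi a)\sum\mu_j|Z_j|^a>0 .
\end{equation}
We replace (\ref{eq:A}) by
\begin{equation}\label{eq:A'}
w_1e^{i\pi a}x^at^a+\sum w_j[\eta_j]^aZ_j^a=0 .
\end{equation}
The equations (\ref{eq:B}), (\ref{eq:C}) and (\ref{eq:A'}) are holomorphic in $(x,t)$ on an open neighborhood of $(0,\infty)\times\HH$ in $\C^2$. Let $A$ be their common solution set in this neighborhood, and let
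$$\Gamma:=\{(x,t)\in(0,\infty)\times\HH:\ (x,t)\text{ is a non-isolated point of }A\}.$$
The set $\Gamma$ is closed in $(0,\infty)\times\HH$.

\begin{lemma}\label{lem:start}
The set $\Gamma$ is not empty.
\end{lemma}
\begin{proof}
Consider the half-strip $\re z<-R$, $|\im z|<\pi$ with $R$ large. There $\omega(z):=\log V(e^z,e^{(N-l)z})$ is holomorphic, and it tends uniformly to a real number as $\re z\to-\infty$. Put $t=e^z$ and $u=e^{Nz+\omega(z)}$, and read $u^a$ as $e^{a(Nz+\omega(z))}$. All $Z_j$ are close to $1$. By Lemma \ref{lem:germ}, equations (\ref{eq:A})--(\ref{eq:C}) hold for real $z$, hence on the whole half-strip.

Set $\chi(z):=(N-1)z+\omega(z)-i\pi$ and $x:=e^{\chi(z)}$. Then $u=-xt$, and $u^a=e^{i\pi a}x^at^a$ wherever $|\im\chi|<\pi$. Let $\im z$ increase from $0$ to $\pi$ along a vertical segment far to the left. Then $\im\chi$ moves from a value close to $-\pi$ to a value close to $(N-2)\pi>0$. So it vanishes at some $z_0$ with $0<\im z_0<\pi$. At $z_0$ we have $x>0$ and $t\in\HH$, and all $z$ near $z_0$ give distinct points of $A$.
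\end{proof}

\subsection{Absence of real limits}
\begin{lemma}\label{lem:compact}
Let $(x_k,t_k)\in\Gamma$ with $x_k\to x_\infty\in(0,\infty]$, and set $c_k:=x_kt_k$. After passing to a subsequence the following holds.
\begin{itemize}
\item[(i)] If $x_\infty<\infty$, then $t_k$ converges to a point of $\HH$.
\item[(ii)] If $x_\infty=\infty$, then $t_k\to i$ and $|G(x_k,t_k)|\asymp|c_k|^a$.
\end{itemize}
Here $\asymp$ means that the quotient stays between two positive constants.
\end{lemma}
\begin{proof}
We omit the index $k$. We have $x^at^a=c^a$ and $Z_j=1-c\rho_j$, where the real numbers $\rho_j=(1-\xi_j/x)/\eta_j$ converge. We may assume that $c\in\HH$ converges to a point $c_\infty\in\HH\cup\R\cup\{\infty\}$.

First we note a consequence of (\ref{eq:B}). By (\ref{eq:sector}), the number $\frac2{1-a}|\arg G|$ is bounded by $\frac{2\pi a}{1-a}<2\pi$. Hence
\begin{equation}\label{eq:real}
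t\to t_\infty\in\R\quad\text{implies}\quad G\to(1+t_\infty^2)^{(a-1)/2}>0 .
\end{equation}
\begin{itemize}
\item Suppose that $c_\infty=0$. Since $\sum w_j[\eta_j]^a=0$, equation (\ref{eq:A'}) gives $w_1|c|^a=O(|c|)$. This is impossible.

\item Suppose that $c_\infty\in\R\setminus\{0\}$. Then $t=c/x$ and all $Z_j$ have real limits. If $\lim Z_j<0$, then $\rho_j$ eventually has the sign of $c_\infty$, and $\im Z_j=-\rho_j\im c$ has the opposite sign. So for all such $j$ the limits of $\im Z_j^a$ are non-zero and of the same sign. For the other $j$ they vanish. Since $\lim G$ is real by (\ref{eq:real}), no $Z_j$ has a negative limit.

Thus the sum in (\ref{eq:A'}) has a real limit. But the first term of (\ref{eq:A'}) tends to a non-zero number with argument $\pi a$ or $2\pi a$. This is impossible, because $0<a<1/2$.

\item Suppose that $c_\infty\in\HH$ and $x_\infty=\infty$. Then $t\to0$ and $\rho_j\to1/\eta_j$, so (\ref{eq:real}) gives
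\begin{equation}\label{eq:pick}
\sum\mu_j\,\frac{(1-c_\infty/\eta_j)^a-1}{c_\infty}=0 .
\end{equation}
The standard formula $z^a=\frac{\sin\pi a}\pi\int_0^\infty\frac{z\,s^{a-1}}{z+s}\,ds$ for $z\notin(-\infty,0]$ yields
$$\frac{(1-c_\infty/\eta_j)^a-1}{c_\infty}=\frac{\sin\pi a}\pi\int_0^\infty\frac{s^a}{1+s}\cdot\frac{ds}{c_\infty-(1+s)\eta_j}.$$
So every summand in (\ref{eq:pick}) has negative imaginary part. This is impossible.

\item Suppose that $c_\infty=\infty$. Equation (\ref{eq:A'}) and the estimate $Z_j=O(|c|)$ show that $\sum|Z_j|^a\asymp|c|^a$. By (\ref{eq:sector}) we get $|G|\asymp|c|^a$. Now (\ref{eq:B}) gives $1+t^2\to0$. Hence $t\to i$ and $x_\infty=\infty$.
\end{itemize}
Two possibilities remain. Either $c_\infty\in\HH$ and $x_\infty<\infty$, which is (i), or $c_\infty=\infty$, which is (ii).
\end{proof}

\begin{cor}\label{cor:ray}
For every $x>0$ there is $t\in\HH$ with $(x,t)\in\Gamma$.
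\end{cor}
\begin{proof}
The set of such $x$ is non-empty by Lemma \ref{lem:start} and closed in $(0,\infty)$ by Lemma \ref{lem:compact}(i). We show that it is open.

Let $(x_0,t_0)\in\Gamma$. Since this is a non-isolated point of the analytic set $A$, there is a non-constant holomorphic map $\sigma\mapsto(x(\sigma),t(\sigma))$ from a disc to $A$ which sends $0$ to $(x_0,t_0)$. If $x(\sigma)$ were constant, then (\ref{eq:B}) would hold for $x=x_0$ and all $t$ near $t_0$, hence for all $t\in\HH$. But it fails at $t=i$. So $x(\sigma)$ is an open map. It takes every real value near $x_0$ at some small $\sigma$, and the corresponding points belong to $\Gamma$.
\end{proof}

\subsection{The limit at infinity}
\begin{lemma}\label{lem:third}
We have $p=4/3$ and $3w_1=w_1+\cdots+w_m$.
\end{lemma}
\begin{proof}
By Corollary \ref{cor:ray} and Lemma \ref{lem:compact}(ii) there is a sequence in $\Gamma$ with $x\to\infty$, $t\to i$ and $|G|\asymp|c|^a$, where $c=xt$. Since $\arg c\to\pi/2$, eventually
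$$Z_j^a=c^a\,\zeta_j\,|\eta_j|^{-a}\Bigl(1-\frac{\eta_j+t\xi_j}c\Bigr)^a,\qquad
\zeta_j:=\begin{cases}e^{-i\pi a}&\text{if }\eta_j>0,\\ 1&\text{if }\eta_j<0.\end{cases}$$
Let $W_+$ and $W_-$ be the total weights of the points with $\eta_j>0$ and $\eta_j<0$. Dividing (\ref{eq:A'}) by $c^a$ and passing to the limit gives $w_1e^{i\pi a}+W_+e^{-i\pi a}-W_-=0$. This means
\begin{equation}\label{eq:weights}
W_+=w_1,\qquad W_-=2w_1\cos\pi a .
\end{equation}

To determine $a$ we use the function
$$H(s,t):=\sum\mu_j(1+iX_j)\,\zeta_j\,|\eta_j|^{-a}\bigl(1-s(\eta_j+t\xi_j)\bigr)^a,$$
which is holomorphic near $(0,i)$. Along the sequence, (\ref{eq:C}) gives $H(1/c,t)=(1+it)G/c^a$. Together with (\ref{eq:B}) we obtain
$$|H(1/c,t)|\asymp|t-i|\asymp|1+t^2|\asymp|c|^{-2a/(1-a)} .$$
Since $H(0,t)$ does not depend on $t$, we have $H(s,t)-H(s,i)=O(|s|\,|t-i|)$. Therefore $|H(1/c,i)|\asymp|c|^{-2a/(1-a)}$ as well. So $2a/(1-a)$ is the order of the zero of $H(\cdot,i)$ at $0$, and hence an integer. It lies strictly between $0$ and $2$. Thus $a=1/3$, and (\ref{eq:weights}) becomes $W_+=W_-=w_1$.
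\end{proof}

\section{Classification}
\begin{theorem}\label{thm:small}
Let $1<p\leq3$ and $p\ne2$. For a non-collinear finite set $P\subset\R^2$ with positive weights the following are equivalent.
\begin{itemize}
\item[(a)] There are infinitely many critical lines.
\item[(b)] There are infinitely many optimal lines.
\item[(c)] There is an optimal line in every direction.
\item[(d)] The exponent is $p=4/3$, the set $P$ consists of the vertices of an equilateral triangle, and the three weights are equal.
\end{itemize}
\end{theorem}
\begin{proof}
The implication (d)$\Rightarrow$(c) is P\"uttmann's example (\ref{eq:triangle}), and (c)$\Rightarrow$(b)$\Rightarrow$(a) is clear.

Assume (a). By Corollary \ref{cor:limit} there are a flat arc and a limit line. Lemma \ref{lem:gap} gives $p<3/2$, and Lemma \ref{lem:third} gives $p=4/3$. By Lemma \ref{lem:germ}, $F$ is analytic at the normal vector of every limit line. Hence, by Corollary \ref{cor:limit}, $F|_{S^1}$ is constant and every point of $P$ lies on a limit line. By Lemma \ref{lem:third} every point carries one third of the total weight. So $m=3$ and the weights are equal.

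Consider a limit line through $p_1=0$. Equations (\ref{eq:grad}) and (\ref{eq:flat}) at $t=0$ give $[\eta_2]^a+[\eta_3]^a=0$ and $[\eta_2]^a\xi_2+[\eta_3]^a\xi_3=0$. Thus $\eta_2=-\eta_3\ne0$ and $\xi_2=\xi_3$, so the two sides at $p_1$ have equal length. The same holds at $p_2$ and $p_3$.
\end{proof}

\begin{theorem}\label{thm:all}
Let $1<p<\infty$ and $p\notin2\N$. A non-collinear finite set in $\R^2$ with positive weights has an optimal line in every direction if and only if condition (d) holds.
\end{theorem}
\begin{proof}
Use Theorem \ref{thm:small} for $p<2$ and Corollary \ref{cor:large} for $p>2$.
\end{proof}

Corollary \ref{cor:fraction} gives the following complement.

\begin{theorem}\label{thm:large}
Let $p>3$. Suppose that $p$ is neither an integer nor a reduced fraction $r/s$ with $r$ odd and $2s<p+3$. Then every non-collinear finite set in $\R^2$ with positive weights has only finitely many critical lines.
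\end{theorem}

Optimal hyperplanes in $\R^d$ are defined by the same function $f$, with $n\in S^{d-1}$.

\begin{cor}\label{cor:higher}
Let $1<p<\infty$ and $p\notin2\N$.
\begin{itemize}
\item[(i)] If $d\geq3$, then no finite weighted set which affinely spans $\R^d$ has an optimal hyperplane for every normal vector.
\item[(ii)] The quotient space $\ell_p^m/\R(1,\ldots,1)$ contains a subspace isometric to the euclidean plane if and only if $p=4/3$ and $m$ is divisible by $3$.
\end{itemize}
\end{cor}
\begin{proof}
(i) The orthogonal projection to a generic plane is injective on the set. Its image would be a non-collinear set of at least four points with an optimal line in every direction. This contradicts Theorem \ref{thm:all}.

(ii) Every linear map from $\R^2$ to the quotient is induced by $n\mapsto(\langle n,q_j\rangle)_{j=1}^m$ with points $q_j\in\R^2$. The $p$-th power of the quotient norm of the image of $n$ is $F(n)$, formed with the distinct $q_j$ and their multiplicities as weights. The map is a positive multiple of an isometry if and only if $F|_{S^1}$ is a positive constant. By Theorem \ref{thm:all} this means that $p=4/3$ and that the $q_j$ occupy the vertices of an equilateral triangle with equal multiplicities.
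\end{proof}

\section{Summary}
\subsection{$p=4/3$}
The vertices of an equilateral triangle with equal weights have an optimal line in every direction. Every other non-collinear weighted set has finitely many critical lines.

\subsection{$1<p\leq3$ and $p\ne4/3,2$}
Every non-collinear weighted set has finitely many critical lines.

\subsection{$p\in2\N$}
There are sets of every size $m>p$ with an optimal line in every direction, for example the regular polygons.

\subsection{$p>3$ and $p\notin2\N$}
No non-collinear weighted set has an optimal line in every direction. The number of critical lines is finite, except possibly for the odd integers and the fractions excluded in Theorem \ref{thm:large}. These exponents form a discrete set which begins with $7/2$, $11/3$, $13/3$, $9/2$, $5$. We do not know whether a proper arc of critical directions occurs for any of them.

\end{document}
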